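# FEASIBLE QUERIES ARE STRICTLY WEAKER FOR NON-MONOTONE DR-SUBMODULAR MAXIMIZATION OVER DOWN-CLOSED SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that maximizing a nonnegative DR-submodular function over a compact convex down-closed set within any fixed coefficient above $\beta_F=0.464004\ldots$ takes exponentially many queries if every query must be feasible. Polynomially many queries in the whole cube are known to achieve every coefficient below $2\sqrt3-3=0.464101\ldots$. Restricting the queries to the feasible set therefore strictly lowers the optimal coefficient. The certified margin is small, and its positivity is equivalent to $e<1+\sqrt3$. The bound holds for randomized algorithms, smooth objectives, two cardinality constraints on disjoint blocks, and an oracle that returns all derivatives. The main step is an explicit pair of functions whose marginals satisfy an inequality that holds on the feasible side of a constraint and can fail beyond it. Online, bandit, semi-bandit, and feasible-gradient learners have linear approximate regret above $\beta_F$ for horizons up to exponential in the dimension $d$. For set functions under a partition matroid, the bound holds for independent-set queries, even with $o(d/\log d)$ additional unrestricted queries.

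## 1 INTRODUCTION

A function has diminishing returns (DR) if its gradient is coordinatewise nonincreasing. Such functions model allocation and inference problems, and they include the multilinear extensions of submodular set functions (Bian et al., 2017). An algorithm maximizes the function over a down-closed convex set $\mathcal K\subseteq[0,1]^d$ by querying an oracle. When a query is an experiment, or the reward of a played action, it must itself lie in $\mathcal K$.

Recent guarantees differ on this requirement. With feasible gradient queries, Lu et al. (2026) obtain coefficient $1/e$ online, and Anonymous (2026) obtains $0.4013$. With queries anywhere in the cube, Aggarwal & Lu (2026) obtain $4/9$, and Aggarwal & Du (2026) obtain $\alpha_0=2\sqrt3-3$. Chen et al. (2026) identify the offline threshold for unrestricted queries as a variational constant $\chi\in[\alpha_0,0.47044]$. These results leave open whether better algorithms could avoid the infeasible queries. We prove that they cannot. With subexponentially many feasible queries, no algorithm guarantees a fixed coefficient above

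$$\beta_F=\frac{2(1+\sqrt k)}{(2+\sqrt k)^2}=0.464004\ldots\;<\;\alpha_0\;\le\;\chi,\qquad k=\frac{2}{e+1}. \tag{1}$$

To our knowledge, this is the first separation between the two query models over down-closed convex sets.

**Why a separation is hard to obtain.** A down-closed set contains the whole box below each of its points. For monotone objectives this is enough, since continuous greedy reaches the optimal $1-1/e$ using feasible gradients. In the non-monotone case, the earlier hard instances conceal their optimum from every query in the cube. No instance of that kind can give a bound below $\alpha_0$. A separating instance must give information away outside $\mathcal K$ and use that freedom to become harder inside $\mathcal K$.

**Technical novelty: a marginal comparison that changes sign.** We combine a cut function and a two-variable coverage gadget, each of which has gap $1/2$. The cut is best at density $z=1/2$. We multiply the visible value of the coverage gadget by $1-kz^2$, so the two parts cannot be optimized together. Concealment then requires the marginals of some hidden coordinates to fall with $z$ as well. We let them fall linearly, and use $z\ge 2z^2$. This inequality holds exactly when $z\le 1/2$, which is the feasibility constraint.

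**Technical novelty: exact concealment from an inequality.** The hidden coordinates now have marginals at most those of their decoys, whereas concealment needs equality. They form a very small fraction of a block with a very small capacity, so a feasible query barely uses them. We raise their marginals to equality on this short initial range only. Diminishing returns survive after an arbitrarily small correction.

**Contributions.**

1. We construct the two functions and prove their marginal comparison in Theorem 3.3. Proposition 4.2 converts them into one smooth objective.
2. For every fixed coefficient above $\beta_F$, Theorem 5.1 gives an exponential lower bound on feasible queries. Theorem 5.2 gives linear approximate regret for exponentially long horizons.
3. Theorem 6.1 treats set functions under a partition matroid. Corollary 6.2 states the offline, online, and discrete separations.

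**Relation to prior techniques.** Concealment by a random partition is due to Feige et al. (2011) and Vondrák (2013), and Lemma 4.1 adapts their flattening of a cut function. The three densities that we use, near $0$, at $1/2$, and near $1$, appear in Aggarwal & Du (2026, Theorem 3.4), together with the elementary cut and product terms. The new ingredients are the coupling of these terms and the comparison that holds only at feasible densities. Appendix A discusses further work.

Table 1: Coefficients over down-closed convex sets. A lower bound for cube queries also applies to feasible queries.

| Queries | Reference | Coefficient | Statement |
|---|---|---|---|
| Feasible | Lu et al. (2026) | $1/e$ | attained online |
| Feasible | Anonymous (2026) | $0.4013$ | attained online |
| Feasible | **This work** | above $\mathbf{0.464004\ldots}$ | exponentially many queries needed |
| Cube | Aggarwal & Du (2026) | $0.464101\ldots$ | attained online, and offline up to $\varepsilon$ |
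| Cube | Aggarwal & Lu (2026) | above $0.47044$ | exponentially many queries needed |

## 2 PROBLEM AND FEEDBACK MODEL

Our objectives $f:[0,1]^d\to\mathbb R_{\ge0}$ are smooth. A smooth function on a box is DR-submodular, or *DR*, exactly when all of its second partial derivatives, including the diagonal ones, are nonpositive. Nonnegative combinations preserve this property. So does composition with a linear map that has nonnegative entries. Monotonicity is always coordinatewise. We write $x(A)=\sum_{i\in A}x_i$ and $\mathrm{OPT}=\max_{\mathcal K}f$.

The algorithm knows $\mathcal K$ and has unlimited computation and randomness. A *local query* at $x$ returns the exact value and all partial derivatives of $f$ at $x$. It is *feasible* if $x\in\mathcal K$. Our lower bounds allow queries in the slightly larger set

$$\mathcal K^\delta=(1+\delta)\mathcal K\cap[0,1]^d .$$

Outputs and played actions must lie in $\mathcal K$.

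In online round $t$, the learner plays $p_t\in\mathcal K$. It then receives the local answer for $f_t$ at $p_t$ and makes at most $Q$ further local queries. The case $Q=0$ covers bandit and semi-bandit feedback. The case $Q=1$ with a feasible query covers the model of Anonymous (2026). For an oblivious sequence,

$$\mathrm{Reg}_\alpha(T)=\alpha\max_{o\in\mathcal K}\sum_{t=1}^Tf_t(o)-\mathbb E\sum_{t=1}^Tf_t(p_t).$$

## 3 A MARGINAL COMPARISON THAT HOLDS ONLY AT FEASIBLE DENSITIES

The hard instance has three blocks of coordinates, each with a hidden marked part. This section works with five variables in $[0,1]$ that summarize a point:

- $u$ and $v$ are the marked and unmarked means of the *cut block*.
- $w$ is the overall mean of the *switch block*, and $q$ is its unmarked mean.
- $c$ is the scaled unmarked mass of the *sparse block*.

We build two functions of these variables. The objective will be close to $F_0$ when the marked sparse coordinates are off, and close to $F_1$ when they are on.

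### 3.1 THE PRODUCT TERM AND THE SCALAR PROFILE

Call $(\pi,\ell)$ *admissible* if $\ell(u,v)=\tau u+(1-\tau)v$ for some $\tau\in[0,1]$, the function $\pi$ is smooth on $[0,1]^2$ with nonnegative first and second partial derivatives, and

$$0\le\pi\le\min\{\ell,(u+v)/2\},\qquad \pi(z,z)=z^2. \tag{2}$$

The basic example is $\pi=uv$, $\ell=v$. Section 4 uses a small perturbation of it.

With $k=2/(e+1)$, define

$$\sigma=1-k,\qquad s=k^{-1/2},\qquad \kappa(c)=ek\,(c-1+e^{-c}),\qquad \varphi(c)=kc-\kappa(c).$$

**Lemma 3.1.** *On $[0,1]$, the function $\kappa$ is convex, with $\kappa(0)=0$, $\kappa(1)=k$, and $0\le\kappa'\le1$. Moreover,*

$$0\le\varphi(c)\le\sigma(1-c),\qquad \varphi'(c)\ge-\sigma,\qquad \kappa'(c)=2\sigma c+\varphi(c). \tag{3}$$

Appendix B.1 gives the proof. The last identity determines $k$. As a differential equation with $\kappa(0)=0$, it gives $\kappa(1)=(2-k)/e$, and this equals $k$ when $k=2/(e+1)$.

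### 3.2 TWO COMPATIBLE DR FUNCTIONS

Fix an admissible pair. Put $C=u+v-2\pi$ and $M=w+c-wc$, and define

$$F_0=C+s\big[M(1-k\pi)+(1-w)\varphi(c)\pi\big], \tag{4}$$

$$F_1=C+s\big[1-q+M(1-\sigma\ell-k\pi)\big]. \tag{5}$$

The gain from turning on the marked sparse coordinates is

$$\Delta=F_1-F_0=s\big[1-q-\sigma M\ell-(1-w)\varphi(c)\pi\big]. \tag{6}$$

**Proposition 3.2.** *On $[0,1]^5$, both $F_0$ and $F_1$ are nonnegative, DR, and nondecreasing in $c$. The difference $\Delta$ is nonincreasing in every variable.*

*Proof sketch.* In $F_1$, a nondecreasing DR factor multiplies a nonincreasing DR factor in different variables. For $F_0$, the signs follow from the bounds on $\kappa$. The term involving $\varphi$ can make $\Delta$ increase in $c$ or $w$. The term $-\sigma M\ell$ outweighs it, by $\pi\le\ell$ and Eq. (3). Appendix B.2 lists all the derivatives. □

### 3.3 THE COMPARISON AND THE COEFFICIENT

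A query that is uncorrelated with the marks has $u\approx v$ and $q\approx w$. We call the points with $u=v=z$ and $q=w$ *diagonal*.

**Theorem 3.3** (Feasible marginal comparison). *For every admissible pair and every diagonal point,*

$$\partial_cF_0-\Delta=s\sigma z\,\big[w+(1-w)\,c\,(1-2z)\big], \tag{7}$$

$$F_0\le\beta_F(1+2s). \tag{8}$$

*In particular, $\Delta\le\partial_cF_0$ at diagonal points with $z\le1/2$. Furthermore, $\beta_F<2\sqrt3-3$.*

*Proof sketch.* The identity in Eq. (3) gives Eq. (7). The function $F_0$ is largest at $c=1$, where it equals $2z(1-z)+s(1-kz^2)$. Maximizing over $z$ gives Eq. (8). Appendix B.3 gives the calculations and compares the constants. □

For the basic pair, the hidden point $(u,v,w,q,c)=(1,0,1,0,0)$ has $F_1=1+2s$. Equation (8) is therefore a gap of $\beta_F$. The right side of Eq. (7) is negative when $w=0$, $c>0$, and $z>1/2$. At those infeasible points, the marked sparse coordinates stand out.

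## 4 THE HIDDEN INSTANCE

We now build one DR objective that depends only on the block means near the feasible diagonal. Fix $\varepsilon\le1/10$ with $1/\varepsilon$ a positive integer.

### 4.1 FLATTENING THE PRODUCT TERM

**Lemma 4.1.** *There is an admissible pair with $\pi(1,0)=\ell(1,0)=\tau\le\varepsilon$ such that $\pi(u,v)=((u+v)/2)^2$ whenever $|u-v|\le\varepsilon$.*

The proof is in Appendix C.1. We use this pair from now on.

### 4.2 INSERTING THE MARKED SPARSE COORDINATES

Let $p$ be the marked mean of the switch block. Write

$$\xi=(u,v,p,q)\in[0,1]^4,\qquad z=\frac{u+v}2,\qquad w=(1-\varepsilon)p+\varepsilon q.$$

We regard $F_0,F_1,\Delta$ as functions of $(c,\xi)$. This substitution preserves Proposition 3.2. Choose three smooth functions:

- $S:[0,\infty)\to[0,1]$ is concave and nondecreasing, equals the identity on $[0,1-\varepsilon/2]$, and is constant on $[1,\infty)$.
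- $H:\mathbb R\to[0,\infty)$ satisfies $0\le H'\le1$ and equals the identity on $[\varepsilon/2,\infty)$.
- $\theta:[0,\infty)\to[0,1]$ is nonincreasing, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.

The first two are integrals of smooth step functions. For $c\ge0$ and $t\in[0,1]$, set

$$\bar F(c,\xi)=F_0(S(c),\xi)+\varepsilon,\qquad \bar\Delta(c,\xi)=\Delta(S(c),\xi)-\varepsilon,$$

$$E(t,c,\xi)=\partial_c\bar F(c+t,\xi)-\bar\Delta(c,\xi).$$

Let $a\in[0,1]$ be the scaled marked mass of the sparse block, and put $y=a+c$. For $\rho>0$, define

$$J(a,c,\xi)=\bar F(c,\xi)+a\bar\Delta(c,\xi)+\int_0^a\theta(t/\rho)\,H\big(E(t,c,\xi)\big)\,dt+\varepsilon R(y,z,w), \tag{9}$$

where $R(y,z,w)=2-e^{-y-z-w}-e^{-z-w}$. The integral raises the initial marginal of $a$. The last term restores diminishing returns. The reference function is

$$V(y,z,w)=\bar F\big(y,(z,z,w,w)\big)+\varepsilon R(y,z,w).$$

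**Proposition 4.2.** *There is $\rho\in(0,\varepsilon/2]$, with $1/\rho$ an integer, for which the following hold.*

1. *$J$ is smooth, nonnegative, and DR on $[0,1]\times[0,\infty)\times[0,1]^4$. It is bounded and has bounded first derivatives.*
2. *$J=V(y,z,w)$ whenever*
$$a<2\rho,\qquad |u-v|<\rho,\qquad |q-w|<\rho,\qquad z<\tfrac12+\rho,\qquad y<1-\tfrac\varepsilon2. \tag{10}$$
3. *$V\le\beta_F(1+2s)+3\varepsilon$ everywhere, and $J\big(1-\varepsilon,0,(1,0,1,0)\big)\ge(1-3\varepsilon)(1+2s)$.*

*Proof sketch.* The derivative of $J$ in $a$ is nonincreasing in every variable. The integral changes the remaining second derivatives by $O_\varepsilon(\rho)$, which $\varepsilon R$ absorbs. In the region (10), Theorem 3.3 gives $E\ge\varepsilon/2$. There the first three terms of Eq. (9) sum to $\bar F(c+a,\xi)$. Appendix C.2 has the complete proof. □

### 4.3 DRAWING THE MARKS

Take $n$ such that $n/2$, $\varepsilon n$, and $\rho n$ are integers. Split $d=3n$ coordinates into blocks $B_1,B_2,B_3$ of size $n$, and let

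$$\mathcal K=\{x\in[0,1]^d:\ x(B_1)\le n/2,\ \ x(B_3)\le\rho n\}. \tag{11}$$

This is a partition-matroid polytope. Choose independent uniformly random sets $O_j\subseteq B_j$ of sizes $n/2$, $(1-\varepsilon)n$, and $\rho n$, and let $O$ be their union.

For $x\in[0,1]^d$, let $u,v,p,q$ be the means of $x$ on $O_1$, $B_1\setminus O_1$, $O_2$, and $B_2\setminus O_2$. Put

$$a=\frac{1-\varepsilon}{\rho n}\,x(O_3),\qquad c=\frac{1-\varepsilon}{\rho n}\,x(B_3\setminus O_3),$$

$$f_O(x)=J(a,c,\xi),\qquad f_{\rm ref}(x)=V(y,z,w).$$

Both objectives are nonnegative, smooth, and DR. The quantities $y,z,w$ are multiples of block sums, so $f_{\rm ref}$ does not depend on $O$. By symmetry, all the $f_O$ have the same optimum $\mathrm{OPT}$. Since $\mathbf 1_O\in\mathcal K$, Proposition 4.2 gives $\mathrm{OPT}\ge1$ and

$$f_{\rm ref}\le\beta_\varepsilon\,\mathrm{OPT},\qquad \beta_\varepsilon=\frac{\beta_F(1+2s)+3\varepsilon}{(1-3\varepsilon)(1+2s)}\ \longrightarrow\ \beta_F\quad(\varepsilon\to0). \tag{12}$$

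**Lemma 4.3.** *Fix $x\in\mathcal K^\rho$. Except with probability $\eta_d=6e^{-\rho^3d/6}$ over $O$, the objectives $f_O$ and $f_{\rm ref}$ agree on a neighborhood of $x$ in the cube.*

The proof is in Appendix C.3.

## 5 OFFLINE AND ONLINE LOWER BOUNDS

Equation (12) bounds the value of every point that looks like the reference objective. Lemma 4.3 shows that a feasible query rarely sees anything else.

**Theorem 5.1.** *For every $\alpha>\beta_F$ there is $\delta>0$ such that, for arbitrarily large $d$, a polytope $\mathcal K$ of the form (11) has the following property. Suppose a randomized algorithm makes at most $e^{\delta d}$ local queries, all in $\mathcal K^\delta$, and returns $X\in\mathcal K$. Then some nonnegative smooth DR objective $f$ with $\mathrm{OPT}>0$ satisfies*

$$\mathbb Ef(X)\le(\alpha-\delta)\,\mathrm{OPT}.$$

*Proof sketch.* Run the algorithm on $f_{\rm ref}$. With high probability, $f_O$ agrees with $f_{\rm ref}$ near every query and near the output. The run on $f_O$ is then identical. Appendix D.1 gives the complete proof. □

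**Theorem 5.2.** *For every $\alpha>\beta_F$ there is $\delta>0$ such that, for arbitrarily large $d$, a polytope $\mathcal K$ of the form (11) has the following property. Suppose an online learner makes at most $Q$ additional local queries per round, all in $\mathcal K^\delta$, and $(Q+1)T\le e^{\delta d}$. Then*

$$\mathrm{Reg}_\alpha(T)\ge\delta T$$

*on some constant sequence $f_t=f$. The objective $f$ is smooth and DR, with $0\le f\le1$ and $\|\nabla f\|_2\le d^{-1/2}$ on the whole cube.*

*Proof sketch.* Apply the same coupling to all actions and queries, and rescale the objective by a constant. See Appendix D.2. □

Theorem 5.2 also limits first-order comparisons of the kind used by Anonymous (2026). Suppose such a comparison holds on every down-closed convex set, and its field has an unbiased estimator from feasible gradients with polynomially bounded second moment. Projected ascent then has regret $\mathrm{poly}(d)\sqrt T$, so the coefficient of the comparison is at most $\beta_F$.

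## 6 EXTENSION TO SET FUNCTIONS AND THE RESULTING SEPARATIONS

**Set functions.** The restriction of a DR function to $\{0,1\}^d$ is submodular. One value of our restricted objective carries only $O(\log d)$ bits about the marks. The lower bound therefore tolerates many unrestricted queries.

**Theorem 6.1.** *For every $\alpha>\beta_F$ there is $\delta>0$ such that, for arbitrarily large $d$, a partition matroid of the form (11) has the following property. Suppose a randomized algorithm makes at most $e^{\delta d}$ value queries on independent sets and at most $\delta d/\log d$ on dependent sets, and returns an independent set $X$. Then some nonnegative submodular function $h$ with positive optimum satisfies*

$$\mathbb Eh(X)\le(\alpha-\delta)\max_{I\text{ independent}}h(I).$$

The proof is in Appendix D.3.

**Separation from unrestricted queries.** Aggarwal & Du (2026) prove the following results for nonnegative objectives, with $\alpha_0=2\sqrt3-3$ and unrestricted queries.

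- For $C^1$ DR objectives over a compact convex down-closed set, expected coefficient $\alpha_0-\varepsilon$ takes $\mathrm{poly}(d,1/\varepsilon)$ value, gradient, and linear-maximization queries (their Theorem 6.3).
- For submodular set functions under a matroid constraint, the same coefficient takes polynomially many value and independence queries (their Corollary 6.4).
- Against an oblivious adversary with bounded gradients, one gradient query per round gives $\alpha_0$-regret $\mathrm{poly}(d)\sqrt T$ (their Section 5).

Together with $\beta_F<\alpha_0$, these results and Theorems 5.1, 5.2, and 6.1 give the following.

**Corollary 6.2** (Separation of the query models). *Fix $\alpha\in(\beta_F,\alpha_0)$, for example $\alpha=0.4641$. The following hold in the worst case over nonnegative objectives and constraints of the stated kind.*

1. *For $C^1$ DR objectives over compact convex down-closed sets, coefficient $\alpha$ takes polynomially many queries in the cube, but $e^{\Omega(d)}$ feasible queries.*
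2. *For submodular functions under a matroid constraint, coefficient $\alpha$ is attainable with polynomially many value queries. Every such algorithm needs a budget of $\Omega(d/\log d)$ dependent-set queries.*
3. *For oblivious sequences of DR objectives with bounded gradients over compact convex down-closed sets, one gradient query per round in the cube gives $\alpha$-regret $\mathrm{poly}(d)\sqrt T$. With polynomially many feasible queries per round, no bound $\mathrm{poly}(d)\,T^{1-\gamma}$ holds for any fixed $\gamma>0$.*

## 7 CONCLUSION

With subexponentially many queries, the optimal coefficient for non-monotone DR-submodular maximization over down-closed sets depends on where the objective may be evaluated. Feasible queries give at most $\beta_F$, and queries in the cube give more. In particular, bandit and semi-bandit feedback lower the attainable coefficient as well as affecting the regret rate.

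We do not determine the optimal coefficient for feasible queries, which lies in $[0.4013,\beta_F]$. The gap that we certify, $\alpha_0-\beta_F$, is about $10^{-4}$. The true gap is at least $\chi-\beta_F$. Our construction uses two capacity constraints, and it does not decide whether the models differ under a single cardinality constraint.

## REPRODUCIBILITY STATEMENT

Appendices B–D contain complete proofs of the lower bounds. They use Hoeffding's inequality and no computer calculation. The algorithmic side of the separation is the cited work of Aggarwal & Du (2026), whose proof includes sign checks in exact arithmetic.

## A ADDITIONAL RELATED WORK

**Hardness with unrestricted queries.** Oveis Gharan & Vondrák (2011) prove the bound $0.478$ for matroid constraints. Feldman & Kuhnle (2026) lower it to $8/17$. Aggarwal & Lu (2026) lower it to about $0.47044$ and cover exact gradients. Chen et al. (2026) characterize $\chi$ through functions whose marked and unmarked marginals agree on the entire diagonal. Their finite programs keep a second table for the small coordinates, much as we keep $F_1$ beside $F_0$. Our objective is balanced on the feasible part of the diagonal but not on all of it, so their characterization does not apply to it.

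**Feasible queries.** Pedramfar & Aggarwal (2024, revised version) point out that the coordinate chains of Aggarwal & Du leave $\mathcal K$, which prevents their use with bandit or semi-bandit feedback. Theorem 5.2 shows that no other method recovers the coefficient $\alpha_0$ with such feedback and polynomially bounded sublinear regret. The paper *The origin matters* (2026) determines optimal coefficients with feasible queries for monotone objectives. For those objectives, down-closed convex sets cause no loss. Infeasible queries are also known to help under communication limits (Feldman et al., 2020). Our bounds place no limit on memory or communication.

## B COMPLETE PROOF OF THE MARGINAL COMPARISON

### B.1 Proof of Lemma 3.1

Substitution gives $\kappa(0)=0$ and $\kappa(1)=k$. We have $\kappa'=ek(1-e^{-c})$ and $\kappa''>0$. Since $e<3$,

$$0\le\kappa'\le(e-1)k=\frac{2(e-1)}{e+1}<1.$$

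The function $\varphi$ is concave and vanishes at both endpoints, so $\varphi\ge0$. Also $\varphi'=k-\kappa'\ge-\sigma$. Integrating this bound over $[c,1]$ gives $\varphi(c)\le\sigma(1-c)$.

Finally, $\kappa'+\kappa=ekc$ and $ek=2-k=2\sigma+k$. Hence $\kappa'=2\sigma c+kc-\kappa=2\sigma c+\varphi$. □

### B.2 Proof of Proposition 3.2

Equation (2) gives $C\ge0$ and $0\le\pi\le\ell\le1$. The Hessian of $C$ is $-2\nabla^2\pi$, so $C$ is DR. The function $M$ is nonnegative, nondecreasing, and DR in $(w,c)$.

**The function $F_1$.** Put $N=1-\sigma\ell-k\pi$. It is nonnegative because $\sigma+k=1$. It is nonincreasing and DR in $(u,v)$. Each second derivative of $MN$ has one of the forms

$$N\,\partial_{ij}M,\qquad M\,\partial_{ij}N,\qquad \partial_iM\,\partial_jN,$$

and all three are nonpositive. The term $1-q$ is affine and nonnegative. Thus $F_1$ is nonnegative and DR, and $\partial_cF_1=s(1-w)N\ge0$.

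**The function $F_0$.** Every term of Eq. (4) is nonnegative. With $L=kw+(1-w)\kappa(c)\ge0$, we can write $F_0=C+s(M-L\pi)$. Therefore

$$\partial_cF_0=s(1-w)(1-\kappa'\pi)\ge0. \tag{13}$$

For $i,j\in\{u,v\}$, the second derivatives are

$$\partial_{cc}F_0=-s(1-w)\kappa''\pi,\qquad \partial_{cw}F_0=-s(1-\kappa'\pi),\qquad \partial_{ww}F_0=0,$$

$$\partial_{ci}F_0=-s(1-w)\kappa'\,\partial_i\pi,\qquad \partial_{wi}F_0=-s(k-\kappa)\,\partial_i\pi,\qquad \partial_{ij}F_0=-(2+sL)\,\partial_{ij}\pi.$$

All are nonpositive by Lemma 3.1 and admissibility. The function $F_0$ does not depend on $q$.

**The difference.** Equation (6) is nonincreasing in $q$, $u$, and $v$, because $\varphi\ge0$ and both $\ell$ and $\pi$ are nondecreasing. For the other two variables, Eq. (3) gives

$$\partial_c\Delta=-s(1-w)(\sigma\ell+\varphi'\pi)\le-s\sigma(1-w)(\ell-\pi)\le0,$$

$$\partial_w\Delta=-s\big(\sigma(1-c)\ell-\varphi\pi\big)\le-s\sigma(1-c)(\ell-\pi)\le0.\qquad\square$$

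### B.3 Proof of Theorem 3.3

On the diagonal, $\pi=z^2$, $\ell=z$, and $q=w$. Equations (6), (13), and (3) give

$$\begin{aligned}\frac{\partial_cF_0-\Delta}{s}&=\sigma Mz-(1-w)(\kappa'-\varphi)z^2\\&=\sigma\big(w+(1-w)c\big)z-2\sigma(1-w)cz^2.\end{aligned}$$

This is Eq. (7).

The function $F_0$ is nondecreasing in $c$. At $c=1$ we have $M=1$ and $\varphi=0$. Hence, on the diagonal,

$$F_0\le s+2z-(2+sk)z^2\le s+\frac1{2+sk}.$$

Write $r=\sqrt k$, so that $s=1/r$ and $sk=r$. Then

$$\frac{s+1/(2+sk)}{1+2s}=\frac{2(1+r)}{(2+r)^2}=:b(r).$$

Since $b(\sqrt k)=\beta_F$, Eq. (8) follows.

For $r>0$ we have $b'(r)=-2r/(2+r)^3<0$. Also

$$b(\sqrt3-1)=\frac{2\sqrt3}{4+2\sqrt3}=2\sqrt3-3.$$

Thus $\beta_F<2\sqrt3-3$ exactly when

$$\frac2{e+1}>(\sqrt3-1)^2=\frac2{2+\sqrt3},$$

that is, when $e<1+\sqrt3$. This holds because $e<2.72$ and $\sqrt3>1.73$. □

## C COMPLETE ANALYSIS OF THE HIDDEN INSTANCE

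### C.1 Proof of Lemma 4.1

Choose a smooth even function $\omega$ with $\omega(0)=\omega'(0)=0$ and $0\le\omega''\le2$. Require $\omega''=0$ on $[-\varepsilon/2,\varepsilon/2]$ and $\omega''=2$ outside $[-\varepsilon,\varepsilon]$. Then

$$(|\nu|-\varepsilon)_+^2\le\omega(\nu)\le \nu^2,\qquad|\omega'(\nu)|\le2|\nu|.$$

With $z=(u+v)/2$ and $\nu=(u-v)/2$, define $\pi=z^2-\omega(\nu)$. It equals $z^2$ when $|u-v|\le\varepsilon$. Since $|\nu|\le z$, we have $0\le\pi\le z^2\le z$. The first derivatives $z\mp\omega'(\nu)/2$ are nonnegative. So are

$$\partial_{uu}\pi=\partial_{vv}\pi=\frac{2-\omega''}4,\qquad \partial_{uv}\pi=\frac{2+\omega''}4.$$

Put $\tau=\pi(1,0)=\pi(0,1)$, so that $\tau\le\frac14-(\frac12-\varepsilon)^2\le\varepsilon$. Let $\ell=\tau u+(1-\tau)v$. The function $\pi-\ell$ is convex in each variable separately, so it is maximized at a corner of the square. Its corner values are $0,0,0$, and $2\tau-1<0$. Hence $\pi\le\ell$. □

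### C.2 Proof of Proposition 4.2

**Preliminary properties.** For $j\in\{0,1\}$,

$$\partial_{cc}\big[F_j(S(c),\xi)\big]=(S')^2\,\partial_{cc}F_j+S''\,\partial_cF_j\le0.$$

The other second derivatives keep their signs because $S'\ge0$. Thus $\bar F$ and $\bar F+\bar\Delta=F_1(S(c),\xi)$ are nonnegative and DR, and $\bar\Delta$ is nonincreasing.

For $c\ge1$, none of $\bar F$, $\bar\Delta$, and $E$ depends on $c$. By compactness, there is a finite $\Lambda$, independent of $\rho$, with two properties:

- $E$ is $\Lambda$-Lipschitz in $(t,\xi)$ for the maximum norm, uniformly in $c$.
- Every second derivative of $H(E)$ in the variables $(c,\xi)$ has absolute value at most $\Lambda$.

Choose $\rho\le\varepsilon/2$, with $1/\rho$ a positive integer, so that

$$3\rho\Lambda\le e^{-4}\varepsilon^3. \tag{14}$$

**Part 1.** Smoothness and boundedness follow from Eq. (9) and the preceding paragraph. The first two terms of Eq. (9) equal

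$$(1-a)\bar F+a(\bar F+\bar\Delta). \tag{15}$$

This is nonnegative, as are the integral and $R$. Hence $J\ge0$.

The function $R$ is DR, since both of its exponents are negatives of nonnegative linear forms. Let $J_0=J-\varepsilon R$. Then

$$\partial_aJ_0=\bar\Delta(c,\xi)+\theta(a/\rho)\,H\big(E(a,c,\xi)\big).$$

For any variable $i\in\{c,u,v,p,q\}$,

$$\partial_{ai}J_0=(1-\theta H')\,\partial_i\bar\Delta(c,\xi)+\theta H'\,\partial_{ci}\bar F(c+a,\xi)\le0,$$

$$\partial_{aa}J_0=\rho^{-1}\theta'H+\theta H'\,\partial_{cc}\bar F(c+a,\xi)\le0.$$

Here we used $0\le\theta H'\le1$, $\theta'\le0$, and $H\ge0$.

Now let $i,j\in\{c,u,v,p,q\}$. Expression (15) contributes a nonpositive amount to $\partial_{ij}J$. The integrand vanishes for $t\ge3\rho$, so the integral contributes at most $3\rho\Lambda$. Each of $u,v,p,q$ has coefficient at least $\varepsilon$ in $z+w$. There are three cases.

- If neither variable is $c$, the term $-e^{-z-w}$ gives $\partial_{ij}R\le-e^{-2}\varepsilon^2$.
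- If one variable is $c$ and $c\le1$, then $y+z+w\le4$. The term $-e^{-y-z-w}$ gives $\partial_{ij}R\le-e^{-4}\varepsilon^2$.
- If one variable is $c$ and $c>1$, the integral contributes zero.

By Eq. (14), $\partial_{ij}J\le0$ in every case.

**Part 2.** Assume Eq. (10). Put $z^0=\min\{z,1/2\}$ and $\xi^0=(z^0,z^0,w,w)$. Since $c\le y<1-\varepsilon/2$, we have $S(c)=c$ and $S'(c)=1$. Theorem 3.3 gives

$$E(0,c,\xi^0)=\partial_cF_0(c,\xi^0)-\Delta(c,\xi^0)+\varepsilon\ge\varepsilon.$$

Both $|u-z^0|$ and $|v-z^0|$ are less than $2\rho$. Also $|q-w|<\rho$ and $|p-w|=\frac{\varepsilon}{1-\varepsilon}|q-w|<\rho$. For $0\le t\le a<2\rho$, it follows that

$$E(t,c,\xi)\ge\varepsilon-2\rho\Lambda\ge\varepsilon/2.$$

On this range, $\theta(t/\rho)=1$ and $H(E)=E$. Therefore

$$J_0=\bar F(c,\xi)+a\bar\Delta(c,\xi)+\int_0^a\big[\partial_c\bar F(c+t,\xi)-\bar\Delta(c,\xi)\big]dt=\bar F(y,\xi).$$

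By Eq. (4), $\bar F$ depends on $\xi$ only through $z$, $w$, and $\pi$. Lemma 4.1 gives $\pi=z^2$, because $|u-v|<\rho\le\varepsilon$. Thus $J=V(y,z,w)$.

**Part 3.** The bound on $V$ follows from Eq. (8) and $R\le2$. At $c=0$ and $\xi=(1,0,1,0)$, we have $\pi=\ell=\tau$ and $M=1-\varepsilon$. Hence

$$F_1=1-2\tau+s\big[1+(1-\varepsilon)(1-\tau)\big]\ge(1-2\varepsilon)(1+2s).$$

At $a=1-\varepsilon$, Eq. (15) gives $J\ge(1-\varepsilon)F_1\ge(1-3\varepsilon)(1+2s)$. □

### C.3 Proof of Lemma 4.3

We use the following form of the inequality of Hoeffding (1963). If $m$ numbers are drawn without replacement from a list in $[0,1]$, their mean differs from the mean of the list by at least $t$ with probability at most $2e^{-2mt^2}$.

Apply this with $t=\rho/2$ to $O_1$, $B_2\setminus O_2$, and $O_3$. Each has at least $\rho n$ elements. Except with probability $6e^{-\rho^3n/2}=\eta_d$,

$$|u-z|<\frac\rho2,\qquad |q-w|<\frac\rho2,\qquad \frac{x(O_3)}{\rho n}<\frac{x(B_3)}n+\frac\rho2.$$

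The first bound gives $|u-v|<\rho$. Since $x\in\mathcal K^\rho$ and $\rho\le\varepsilon/2$, we also have

$$a<(1+\rho)\rho+\frac\rho2<2\rho,\qquad z\le\frac{1+\rho}2,\qquad y\le(1-\varepsilon)(1+\rho)<1-\frac\varepsilon2.$$

All inequalities in Eq. (10) therefore hold at $x$. They are strict, so they hold on a neighborhood of $x$. Part 2 of Proposition 4.2 finishes the proof. □

## D QUERY AND REGRET LOWER BOUNDS

Fix $\alpha>\beta_F$. Choose $\varepsilon$ with $\beta_\varepsilon<\alpha$, and take $\rho$ from Proposition 4.2. Put

$$\mu=\frac{\alpha-\beta_\varepsilon}2,\qquad \delta=\min\{\mu,\rho^3/30\}.$$

Take any dimension $d$ allowed in Section 4.3 that is large enough to satisfy

$$2e^{4\delta d}\eta_d\le\mu. \tag{16}$$

All large $d$ qualify, because $4\delta<\rho^3/6$. Note that $\mathcal K^\delta\subseteq\mathcal K^\rho$. The marks are drawn independently of the algorithm's randomness.

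### D.1 Proof of Theorem 5.1

Fix the algorithm's random choices and run it on $f_{\rm ref}$. Its queries and its output form a list of at most $2e^{\delta d}$ points of $\mathcal K^\rho$. This list does not depend on $O$. By Lemma 4.3 and Eq. (16), with probability at least $1-\mu$ the objectives $f_O$ and $f_{\rm ref}$ agree near every listed point.

On this event, induction over the queries shows that the run on $f_O$ receives the same answers and returns the same $X$. Equation (12) then gives $f_O(X)=f_{\rm ref}(X)\le\beta_\varepsilon\mathrm{OPT}$. Off this event, $f_O(X)\le\mathrm{OPT}$. Averaging over the marks and the random choices gives

$$\mathbb Ef_O(X)\le(\beta_\varepsilon+\mu)\,\mathrm{OPT}=(\alpha-\mu)\,\mathrm{OPT}.$$

Some fixed $O$ satisfies the same bound. □

### D.2 Proof of Theorem 5.2

Each coordinate $x_i$ enters exactly one of $a,c,u,v,p,q$, with coefficient at most $1/(\rho n)$. The function $J$ and its first derivatives are bounded. Hence there is $Z\ge1$, independent of $d$, such that $f_O\le Z$ and $\|\nabla f_O\|_2\le Z/\sqrt d$ on the cube. Use the constant sequence $f_t=f_O/Z$.

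Fix the learner's random choices and run it on the constant sequence $f_{\rm ref}/Z$. It visits at most $(Q+1)T\le e^{\delta d}$ points, counting both actions and queries. As in Appendix D.1, the two objectives agree near all these points with probability at least $1-\mu$. On that event the two runs coincide, and every action earns at most $\beta_\varepsilon\mathrm{OPT}/Z$. Otherwise every action earns at most $\mathrm{OPT}/Z$. Some fixed $O$ therefore has

$$\mathrm{Reg}_\alpha(T)\ge(\alpha-\beta_\varepsilon-\mu)\,\frac{T\,\mathrm{OPT}}Z\ge\frac{\mu T}Z.$$

Replacing $\delta$ by $\min\{\delta,\mu/Z\}$ completes the proof. □

### D.3 Proof of Theorem 6.1

Let $h_O(A)=f_O(\mathbf 1_A)$, and define $h_{\rm ref}$ in the same way. These functions are nonnegative and submodular. The set $O$ is independent, and Part 3 of Proposition 4.2 gives $h_{\rm ref}\le\beta_\varepsilon h_O(O)$.

For a known set $A$, the value $h_O(A)$ is determined by the three counts $|A\cap O_j|$. Put $m=\lfloor\delta d/\log d\rfloor$, with the natural logarithm. An *advice string* is a list of $m$ triples from $\{0,\dots,n\}^3$. There are $(n+1)^{3m}\le e^{3\delta d}$ advice strings.

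Fix the algorithm's random choices. Each advice string defines a simulated run. Independent-set queries are answered by $h_{\rm ref}$, and the $j$th dependent-set query is answered from the $j$th triple. Abort the run if a triple is impossible, a query budget is exceeded, or the output is dependent.

These simulated runs do not depend on $O$. Together they contain at most $2e^{4\delta d}$ independent queries and outputs. By Lemma 4.3 and Eq. (16), with probability at least $1-\mu$ the functions $h_O$ and $h_{\rm ref}$ agree on all of these sets.

On that event, take the advice string that records the true counts for the dependent queries of the run on $h_O$, padded arbitrarily. By induction over the queries, its simulated run equals the true run. The output therefore satisfies $h_O(X)\le\beta_\varepsilon h_O(O)$.

The optimum over independent sets is the same for all $O$, and it is at least $h_O(O)>0$. Averaging as in Appendix D.1 gives a fixed $O$ with

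$$\mathbb Eh_O(X)\le(\alpha-\mu)\max_{I\text{ independent}}h_O(I).\qquad\square$$
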